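# Convergence and Exact Bias of the Softmin Smoothed Robust Bellman Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust situational reinforcement learning protects an agent against contamination of an exogenous *context*. For continuous contexts, it replaces the worst case by a softmin at temperature $\tau$. The resulting Bellman operator need not be a contraction, and the existing guarantee (Zhang et al., 2023) only confines its iterates to a band around the robust Q-function. We determine what happens inside this band, for smooth models with noisy dynamics and a box of contexts of any dimension. For almost every reward and every small $\tau$, the iteration converges from every initialization to a unique fixed point, at rate $\gamma+o(1)$. Its error is $\tau U+\tilde O(\tau^{3/2})$ for an explicit function $U$, both at almost every state and on average after any one transition. Combining two temperatures therefore reduces the error to $\tilde O(\tau^{3/2})$. We also show that the exponent $3/2$ is optimal, and that an exceptional reward can make the iteration cycle at every small temperature.

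## 1. Introduction

Many control tasks are driven by a quantity that the agent observes but cannot influence, such as demand, traffic or weather. Its law at deployment often differs from its law in training. Zhang et al. (2023) model this with the robust situational Markov decision process (RS-MDP), where a context player may replace the next context with probability $\beta$. Every robust backup then contains a minimization over contexts, which they smooth by a softmin.

Their Theorem 3.1 bounds the distance from the $t$-th iterate to the robust Q-function $Q^*$ by

$$\gamma^t\|Q_0-Q^*\|_\infty+\frac{\beta}{1-\gamma}\big(C_{\max}(\epsilon)\,\tau+\epsilon\big),\tag{1}$$

where $C_{\max}(\epsilon)$ depends on the $\epsilon$-sublevel sets of all the iterates. This bound does not say whether the iteration converges, how large its error really is, or whether the error can be corrected. Sharper results for Boltzmann backups (Song et al., 2019; Lu et al., 2026) concern finitely many alternatives. With a continuum of contexts there is no gap between the best alternative and the rest, and softmin stays expansive however small $\tau$ is. Section 5 gives a fuller comparison.

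We answer all three questions for smooth models with noisy dynamics. This class is narrower than the one covered by (1), but it is defined by the model data alone. We assume no convexity, and nothing about the iterates or the minimizers of $Q^*$. Our contributions are the following.

- (Section 3.1) For almost every reward, we prove global geometric convergence and identify the error up to $\tilde O(\tau^{3/2})$. The margin condition needed for this is proved rather than assumed.
- (Section 3.2) We obtain an estimator with error $\tilde O(\tau^{3/2})$ that uses only the original operator.
- (Section 4) We show that the exponent cannot be raised, that the estimate cannot be uniform over states, and that "almost every" cannot be replaced by "every".

## 2. Problem Formulations

Fix a policy $\pi$, a bounded reward $r$ and $\gamma,\beta\in(0,1)$. The context space is $\mathcal Z=[0,1]^d$, and $x=(s,z,a)$ denotes a state, a context and an action. The nominal transition is $\bar P(dz'|z)P(ds'|x)$. All functions are measurable. For bounded $f:\mathcal Z\to\mathbb R$, let

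$$\mathrm{SM}_\tau f=\frac{\int f e^{-f/\tau}dz}{\int e^{-f/\tau}dz}\quad(\tau>0),\qquad \mathrm{SM}_0f=\inf f .$$

Let $y=g(x)\in\mathcal Y$ be a *post-decision state*, meaning that $P(\cdot|x)=P(\cdot|g(x))$. For deterministic endogenous dynamics, one can take $y$ to be the next state. Define

$$\mathcal KQ(y,z)=\mathbb E_{s\sim P(\cdot|y),\,a\sim\pi(\cdot|s,z)}[Q(s,z,a)],\qquad \bar PF(y,z)=\int F(y,z')\bar P(dz'|z),$$

$$W_\tau F(y,z)=(1-\beta)\bar PF(y,z)+\beta\,\mathrm{SM}_\tau F(y,\cdot).$$

The smoothed operator of Zhang et al. (2023, Eq. 7) is

$$\mathcal B_\tau Q(x)=r(x)+\gamma\,(W_\tau\mathcal KQ)(g(x),z).\tag{2}$$

We write $Q_t=\mathcal B_\tau^tQ_0$. The robust operator $\mathcal B_0$ is a $\gamma$-contraction. Its fixed point is $Q^*=Q^\pi_{\rm rob}$, and we put $F^*=\mathcal KQ^*$.

**Assumption 2.1.** The set $\mathcal Y\subset\mathbb R^n$ is compact, and there are probability measures $\nu$ on $\mathcal Y$ and $\bar\nu$ on $\mathcal Z$ with the following properties.

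(i) When $s\sim P(\cdot|y)$ and $a\sim\pi(\cdot|s,z)$, the variable $g(s,z,a)$ has a $\nu$-density $k(\cdot|y,z)$. The kernel $\bar P(\cdot|z)$ has a $\bar\nu$-density $\bar p(\cdot|z)$.

(ii) The functions $k$, $\bar p$ and $\bar r:=\mathcal Kr$ are $C^4$ in $z$, with uniformly bounded derivatives of orders $0$ to $4$. Both $k$ and $\nabla_zk$ are continuous in $(y,z)$.

For example, let the next state be $m(s,z)+a$ clipped to a box, and let the context be a clipped Gaussian random walk. Let $\pi$ be Gaussian with fixed diagonal covariance. The assumption holds if $m$, $r$ and the mean of $\pi$ are smooth with bounded derivatives. The atoms caused by clipping are included in $\nu$ and $\bar\nu$.

Let $\mathcal P_D$ be the space of polynomials on $\mathcal Y\times\mathcal Z$ of degree at most $D$ in each variable. Fix the dynamics and the policy. We say that a statement holds for **almost every reward** if there is $D_0$ such that, for every $D\ge D_0$ and *every* $r$ satisfying Assumption 2.1, it holds for the reward

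$$r_\varphi(x)=r(x)+\varphi(g(x),z)$$

for Lebesgue-almost every $\varphi\in\mathcal P_D$. This is prevalence in the sense of Hunt et al. (1992). In particular, an arbitrarily small random perturbation of any given reward works with probability one.

### 2.1. A Motivating Example

Consider a single backup with $f(z)=z^2/2+\mu z$ on $[0,1]$. If $-1<\mu<0$, the worst context is interior and the softmin weights are nearly Gaussian, so $\mathrm{SM}_\tau f-\min f\sim\tau/2$. If $\mu>0$, the worst context is on the boundary and the weights are nearly exponential, so the excess is $\sim\tau$. Neither leading term depends on the slope or the curvature.

The two regimes meet in the window $|\mu|\lesssim\sqrt\tau$. Averaging over a state-dependent $\mu$ should thus leave a remainder of order $\tau\cdot\sqrt\tau$. We will prove that this picture holds for the full nonconvex iteration in every dimension.

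## 3. Softmin Iteration at Low Temperature

Throughout, $\tau\le1/e$ and

$$\ell=\log(1/\tau),\qquad \eta=\sqrt\tau\,\ell^{3/2}.$$

Positive constants $C,c$ may depend on the model, including $d$, $\gamma$ and the reward. They never depend on $\tau$, $t$, $Q_0$ or the state.

### 3.1. Convergence and Exact Bias

Let $z^*(y)$ be the lexicographically first minimizer of $F^*(y,\cdot)$. Let $j(y)$ count its coordinates in $\{0,1\}$, and put $\lambda(y)=(d+j(y))/2$. Let $(x_n)$ be the worst-case chain, which follows $P$ and $\pi$ and draws $z_{n+1}$ from $(1-\beta)\bar P(\cdot|z_n)+\beta\delta_{z^*(g(x_n))}$. Define

$$U(x)=\beta\,\mathbb E\Big[\sum_{n\ge0}\gamma^{n+1}\lambda(g(x_n))\,\Big|\,x_0=x\Big]\in\frac{\gamma\beta}{1-\gamma}\Big[\frac d2,\,d\Big].\tag{3}$$

We also need to measure how well a minimizer is separated from other contexts. For $w\in\mathbb R^d$, let $b(w)=\min\{1,\min_i\mathrm{dist}(w_i,\{0,1\})\}$. If $f\in C^1(\mathcal Z)$ has a unique minimizer $z^*$, put $b=b(z^*-\nabla f(z^*))$. Interior coordinates of $z^*$ are then at distance at least $b$ from the boundary, and boundary coordinates satisfy $|\partial_if(z^*)|\ge b$. The *margin* of $f$ is

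$$\chi(f)=\min\Big\{b,\ \inf_{h\ne0,\ z^*+h\in\mathcal Z}\big(f(z^*+h)-f(z^*)\big)\frac{b+|h|}{|h|^2}\Big\}.\tag{4}$$

Set $\chi(f)=0$ if the minimizer is not unique. Write $\chi(y)=\chi(F^*(y,\cdot))$ and

$$\omega_\tau(y)=\tau\ell\,\min\{1,\eta/\chi(y)\}.$$

**Theorem 3.1.** *Let Assumption 2.1 hold. For almost every reward, there are $C,\tau_0>0$ such that the following hold for all $\tau\le\tau_0$, all bounded $Q_0$ and all $t\ge0$, with $R=1+\|Q_0-Q^*\|_\infty$.*

*(a) The operator $\mathcal B_\tau$ has exactly one bounded fixed point $Q_\infty$. Moreover $\gamma+C\eta<1$ and*
$$\|Q_t-Q_\infty\|_\infty\le CR\,\ell\,(\gamma+C\eta)^t .$$

*(b) For every $x$,*
$$|Q_t(x)-Q^*(x)-\tau U(x)|\le C\big(R\gamma^t+\tau^{3/2}\ell^8+\omega_\tau(g(x))\big).\tag{5}$$
*Here $\chi(y)>0$, and so $\omega_\tau(y)=\tilde O(\tau^{3/2})$, for $\nu$-almost every $y$. After one transition the bound is uniform:*
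$$\big\|\,\mathcal K|Q_t-Q^*-\tau U|\,\big\|_\infty\le C\big(R\gamma^t+\tau^{3/2}\ell^8\big).\tag{6}$$

The proof is in Appendix A.1. It applies to every reward that satisfies the conclusion of the next theorem, which is proved in Appendix A.2.

**Theorem 3.2.** *Let Assumption 2.1 hold. For almost every reward, there is $C$ such that*
$$\nu\{y:\chi(y)<\varepsilon\}\le C\varepsilon\log^4(1/\varepsilon)\qquad(0<\varepsilon\le1/2).\tag{7}$$

To compare with (1), take $x$ with $\chi(g(x))>0$. By (4) and the rough bound (11) below, the $\epsilon$-sublevel sets of late iterates at $x$ have volume at most $C(\epsilon+\tau\ell)^{d/2}$. The constant $C_{\max}(\epsilon)$ is at least minus the logarithm of this volume. So the second term of (1) is at least $c\tau\log(1/\tau)$ for every choice of $\epsilon$. Theorem 3.1 shows that the limiting error at $x$ has order exactly $\tau$, and gives its coefficient.

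Part (a) does not come from softmin becoming non-expansive. At $f=|z-z^*|^2$ with $z^*$ interior, formula (12) shows that the norm of the derivative of $\mathrm{SM}_\tau$ tends to $\mathbb E|1+d/2-X|$, where $X\sim\mathrm{Gamma}(d/2)$. This grows like $\sqrt d$. However, only perturbations that oscillate near $z^*$ are amplified, and the next transition smooths them out.

### 3.2. Removing the Bias: An Instance

The function $U$ does not depend on $\tau$, so it can be cancelled without being computed. Write $Q_t^\tau$ for the iterate at temperature $\tau$.

**Corollary 3.3.** *In the setting of Theorem 3.1, let $\tau\le\tau_0/2$ and $\hat Q_t=2Q_t^\tau-Q_t^{2\tau}$. Then*
$$\big\|\,\mathcal K|\hat Q_t-Q^*|\,\big\|_\infty\le C\big(R\gamma^t+\tau^{3/2}\ell^8\big).$$
*If $j(y)$ equals a constant $j$ for $\nu$-almost every $y$, the same bound holds for $\hat Q_t=Q^\tau_t-\frac{\gamma\beta(d+j)}{2(1-\gamma)}\tau$.*

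The first claim follows from (6) at $\tau$ and $2\tau$. The second follows from (6) and (3). Accuracy $\varepsilon$ in this norm is therefore reached at a temperature of order $\varepsilon^{2/3}$, up to logarithms. The uncorrected fixed point requires $\tau=O(\varepsilon)$.

## 4. Lower Bounds and Counterexamples

The next two theorems, proved in Appendix A.3, show where Theorem 3.1 must stop.

**Theorem 4.1.** *There is a smooth model satisfying Assumption 2.1 with the following property. For every $D$, every reward $r_\varphi$ with $\varphi$ in a neighborhood of $0\in\mathcal P_D$, and all small $\tau$,*
$$\mathcal K(Q_\infty-Q^*-\tau U)\le-c\tau^{3/2}\ \text{ everywhere},\qquad \|Q_\infty-Q^*-\tau U\|_\infty\ge c\tau .$$

Thus (6) is optimal up to logarithms on an open set of rewards, and (5) needs a state-dependent term.

**Theorem 4.2.** *For all $\gamma,\beta\in(0,1)$ and all sufficiently large $d$, there is a smooth model satisfying Assumption 2.1 in which $\mathcal B_\tau$ has an orbit of least period two for every sufficiently small $\tau$.*

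## 5. Related Works

**Boltzmann backups:** The Boltzmann operator can be expansive (Littman, 1996), and its Bellman equation can have several solutions (Asadi & Littman, 2017). Theorem 4.2 shows that lowering the temperature need not restore convergence. For finitely many actions, Song et al. (2019) and Pan et al. (2019) bound the error at a fixed temperature. Lu et al. (2026) treat finite average-reward MDPs. They prove uniqueness under an identification condition, and bound the bias through the action gap. Whitehouse et al. (2025) obtain superlinear bias for finitely many treatments under an assumed margin condition. For continuous spaces, the closest results are Theorem 2 of Pan et al. (2020) and Theorem 3.1 of Zhang et al. (2023), both of the form (1).

**Laplace asymptotics and extrapolation:** The excess $d\tau/2$ for a single function with nondegenerate interior minima is classical (Hwang, 1980; see also Kontoyiannis & Meyn, 2026). Without nondegeneracy, the standard bound has order $d\tau\log(1/\tau)$ (Raginsky et al., 2017). We need a remainder that is linear in the inverse margin, including near the boundary, and we must carry it through a non-monotone iteration. Richardson extrapolation in a smoothing parameter is used by Chizat et al. (2020) and Bach (2021).

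**Margins and generic optimality:** Margin conditions in RL are usually hypotheses (Farahmand, 2011; Wang et al., 2026). Generic nondegeneracy is known for static problems (Spingarn & Rockafellar, 1979; Drusvyatskiy et al., 2016). Theorem 3.2 is a quantitative version in which the perturbation also feeds back through the Bellman equation. Its proof uses a Lyapunov–Schmidt reduction and the normal map of Robinson (1992). The two-norm argument for Theorem 3.1(a) is in the style of Doeblin and Fortet.

## 6. Conclusions and Future Works

For smooth noisy RS-MDPs and almost every reward, the softmin iteration converges at low temperature and its leading bias can be removed. The remainder has the optimal exponent $3/2$. Like (1), our results concern a fixed policy and exact integrals. We have not optimized the logarithms or tracked how $C$ and $\tau_0$ depend on the model. Finite-sample softmins and dynamics without smoothing noise remain open.

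## References

Asadi, K. and Littman, M. L. An alternative softmax operator for reinforcement learning. *ICML*, 2017.

Bach, F. On the effectiveness of Richardson extrapolation in data science. *SIAM J. Math. Data Sci.*, 2021.

Chizat, L., Roussillon, P., Léger, F., Vialard, F.-X., and Peyré, G. Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*, 2020.

Drusvyatskiy, D., Ioffe, A. D., and Lewis, A. S. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 26(1), 2016.

Farahmand, A.-m. Action-gap phenomenon in reinforcement learning. *NeurIPS*, 2011.

Hunt, B. R., Sauer, T., and Yorke, J. A. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. AMS*, 27, 1992.

Hwang, C.-R. Laplace's method revisited: weak convergence of probability measures. *Ann. Probab.*, 8, 1980.

Kontoyiannis, I. and Meyn, S. Fast PAC global optimization via restarted Langevin: exploration, exploitation, and degenerate cooling. arXiv:2609.06196, 2026.

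Littman, M. L. *Algorithms for sequential decision making.* PhD thesis, Brown University, 1996.

Lu, N., Lee, E., Ao, R., Simchi-Levi, D., and Lu, J. Optimal value inference for reinforcement learning. arXiv:2609.09981, 2026.

Pan, L., Cai, Q., Meng, Q., Chen, W., Huang, L., and Liu, T.-Y. Reinforcement learning with dynamic Boltzmann softmax updates. arXiv:1903.05926, 2019.

Pan, L., Cai, Q., and Huang, L. Softmax deep double deterministic policy gradients. *NeurIPS*, 2020.

Raginsky, M., Rakhlin, A., and Telgarsky, M. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*, 2017.

Robinson, S. M. Normal maps induced by linear transformations. *Math. Oper. Res.*, 17, 1992.

Song, Z., Parr, R., and Carin, L. Revisiting the softmax Bellman operator: new benefits and new perspective. *ICML*, 2019.

Spingarn, J. E. and Rockafellar, R. T. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.*, 4(4), 1979.

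Wang, S., Blanchet, J., and Glynn, P. Fast convergence of policy regret in learning stochastic optimal control. arXiv:2605.26361, 2026.

Whitehouse, J., Chen, Q., Austern, M., and Syrgkanis, V. Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780, 2025.

Zhang, J., Zheng, Y., Zhang, C., Zhao, L., Song, L., Zhou, Y., and Bian, J. Robust situational reinforcement learning in face of context disturbances. *ICML*, 2023.

## A. Proofs

For a function on $\mathcal Y\times\mathcal Z$ or on $\mathcal Z$, let $\|\cdot\|_m$ be the largest sup norm of its $z$-derivatives of orders $0,\dots,m$. Put

$$\mathcal J\psi(y,z)=\int k(y'|y,z)\,\psi(y',z)\,\nu(dy').$$

Applying $\mathcal K$ to (2) shows that $F_t=\mathcal KQ_t$ satisfies

$$F_{t+1}=T_\tau F_t:=\bar r+\gamma\mathcal JW_\tau F_t,\qquad F^*=T_0F^*.\tag{8}$$

For bounded $F(y,z)$ and $u(y)$, differentiation under the integral gives

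$$\|\mathcal J(\bar PF+u)\|_4\le C\big(\|F\|_0+\|u\|_{L^1(\nu)}\big).\tag{9}$$

In particular $\|F^*\|_4<\infty$.

### A.1. Proof of Theorem 3.1

**Lemma A.1.** *If $\|f\|_1\le M$, then $-\log\int e^{-(f-\min f)/\tau}dz\le C_0\ell$ with $C_0=C_0(d,M)$. For every bounded $\tilde f$,*
$$|\mathrm{SM}_\tau\tilde f-\min f|\le\|\tilde f-f\|_0+C_0\tau\ell.\tag{10}$$

*Proof.* For the first claim, integrate over a cube of side $\tau$ that contains a minimizer. For the second, let $p\propto e^{-\tilde f/\tau}$ be the Gibbs density. Since $\mathcal Z$ has volume one, $\int p\log p\ge0$. Hence

$$\inf\tilde f\le \mathrm{SM}_\tau\tilde f=-\tau\log\int e^{-\tilde f/\tau}-\tau\int p\log p\le\|\tilde f-f\|_0-\tau\log\int e^{-f/\tau}.\qquad\square$$

Iterating (10) in (2) gives, for every reward,

$$\|F_t-F^*\|_0\le\|Q_t-Q^*\|_\infty\le\gamma^t\|Q_0-Q^*\|_\infty+\frac{\gamma\beta}{1-\gamma}C_0\tau\ell .\tag{11}$$

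**Lemma A.2.** *Let $\|f\|_1\le M$, let $\|f_i-f\|_0\le A\tau\ell$ for $i=0,1$, and put $\Delta=f_1-f_0$. The following hold with $C=C(d,M,A)$.*

*(i) $|\mathrm{SM}_\tau f_1-\mathrm{SM}_\tau f_0|\le C\ell\|\Delta\|_0$.*

*(ii) If $\chi(f)>0$, $z^*$ minimizes $f$, and $\Delta\in C^1$, then*
$$|\mathrm{SM}_\tau f_1-\mathrm{SM}_\tau f_0-\Delta(z^*)|\le C\eta\,\chi(f)^{-1/2}\|\Delta\|_1 .$$

*Proof.* For $\sigma\in[0,1]$, let $f_\sigma=f_0+\sigma\Delta$, and let $\mathbb E$ be the expectation under its Gibbs density. Then

$$\frac{d}{d\sigma}\mathrm{SM}_\tau f_\sigma=\mathbb E[\Delta N],\qquad N=1-\frac{f_\sigma-\mathbb Ef_\sigma}{\tau},\qquad\mathbb EN=1.\tag{12}$$

Put $X=(f-\min f)/\tau$. By Lemma A.1, the Gibbs density is at most $e^{(2A+C_0)\ell-X}$. So $X$ exceeds $(2A+C_0)\ell+u$ with probability at most $e^{-u}$, and $\mathbb EX^2\le C\ell^2$. Since $|N|\le1+2A\ell+X+\mathbb EX$, we get $\mathbb EN^2\le C\ell^2$. This proves (i).

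By (4), $|z-z^*|^2\le(1+\sqrt d)\tau X/\chi(f)$. Cauchy–Schwarz now gives

$$|\mathbb E[\Delta N]-\Delta(z^*)|=|\mathbb E[(\Delta-\Delta(z^*))N]|\le C\|\Delta\|_1\sqrt{\tau\ell/\chi(f)}\;\ell .$$

Integrating over $\sigma$ proves (ii). $\square$

**Lemma A.3.** *There are $\delta_0\in(0,1)$ and $C$, depending only on $d$ and $M$, with the following property. Suppose $\|f\|_4\le M$, $\|H\|_1\le M$ and $\delta:=\eta/\chi(f)\le\delta_0$. Let the minimizer $z^*$ of $f$ have $j$ boundary coordinates, and put $\lambda=(d+j)/2$. Then*
$$|\mathrm{SM}_\tau(f+\tau H)-f(z^*)-\tau\lambda-\tau H(z^*)|\le C\tau\delta .$$

*Proof.* Write $\chi=\chi(f)$, so that $\sqrt\tau\le\chi\le b\le1$. After reflections, the boundary coordinates of $z^*$ are $0$. Substitute $z_i=\sin^2u_i$ with $u\in[0,\pi/2]^d$. The Jacobian is $\prod_i\sin2u_i$. Put

$$v=u-u^*,\qquad h=z-z^*,\qquad \Omega=[0,\pi/2]^d-u^*,\qquad G(v)=f(z)-f(z^*).$$

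The function $G$ is defined and nonnegative on all of $\mathbb R^d$. Its derivatives up to order four are bounded by $C$.

*Step 1: $G(v)\ge c\chi|v|^2$ on $\Omega$.* Integrating $(\zeta(1-\zeta))^{-1/2}\le\zeta^{-1/2}+(1-\zeta)^{-1/2}$ gives

$$|v_i|\le\big|\sqrt{z_i}-\sqrt{z_i^*}\big|+\big|\sqrt{1-z_i}-\sqrt{1-z_i^*}\big|,\quad\text{so}\quad v_i^2\le \frac{Ch_i^2}{\min(z_i^*,1-z_i^*)+|h_i|}.$$

For an interior coordinate, this is at most $C|h|^2/(b+|h|)\le CG/\chi$.

For a boundary coordinate, $v_i^2\le Ch_i$. If $|h|\ge b/(2\sqrt dM)$, then $h_i\le C|h|^2/(b+|h|)\le CG/\chi$. Otherwise $\partial_if\ge b/2$ within distance $|h|$ of $z^*$. In that case $G\ge f(z)-f(z-h_ie_i)\ge\chi h_i/2$. Summing over $i$ proves the claim.

*Step 2: Taylor expansion.* Let $q$ and $q_3$ be the quadratic and cubic Taylor terms of $G$ at $0$. Let $\mathcal C\supset\Omega$ be the cone on which the boundary coordinates of $v$ are nonnegative. Step 1 gives $c\chi|v|^2\le q(v)\le C|v|^2$ on $\mathcal C$.

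For every real $\sigma$, we have $0\le G(\sigma v)\le\sigma^2q+\sigma^3q_3+C\sigma^4|v|^4$. The discriminant then gives $q_3^2\le4Cq|v|^4$, as in Glaeser's inequality. Hence

$$|G-q|\le C\big(\sqrt q\,|v|^2+|v|^4\big).\tag{13}$$

*Step 3: the central region.* Let $\Lambda=(2d+6)\tau\ell$ and $\mathcal D=\{v\in\mathcal C:q(v)\le\Lambda\}$. On $\mathcal D$ we have $|v|^2\le C\tau\ell/\chi$. Therefore $|v|\le C\delta\sqrt b$, and (13) gives $|G-q|\le C\tau\delta$.

For an interior coordinate, each of $u_i^*$, $\pi/2-u_i^*$ and $\sin2u_i^*$ is at least $\sqrt b$. So for small $\delta_0$ we have $\mathcal D\subset\Omega$, and on $\mathcal D$ the Jacobian equals $(1+O(\delta))J_0$, where

$$J_0(v)=\prod_{i\text{ interior}}\sin 2u_i^*\prod_{i\text{ boundary}}2v_i .$$

Also $\tilde H:=H(z)-H(z^*)$ is $O(\delta)$ on $\mathcal D$.

*Step 4: $G\ge\Lambda/2$ on $\Omega\setminus\mathcal D$.* Suppose $v\in\Omega$ and $G(v)<\Lambda/2$. Step 1 gives $|v|^4\le C\tau\delta^2$. By (13), $q\le G+q/4+C|v|^4$. Thus $q\le\frac23\Lambda+C\tau\delta^2\le\Lambda$ for small $\delta_0$, and $v\in\mathcal D$.

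*Step 5: integration.* Let $I_0=\int_{\mathcal C}e^{-q/\tau}J_0\,dv$. Since $q\le C|v|^2$ and $b\ge\tau$, we have $I_0\ge c\tau^d$. The weight $J_0$ is homogeneous of degree $j$. So under the density $e^{-q/\tau}J_0/I_0$ on $\mathcal C$, the variable $q/\tau$ has law $\mathrm{Gamma}(\lambda)$. Now

$$\frac{\mathrm{SM}_\tau(f+\tau H)-f(z^*)-\tau H(z^*)}{\tau}=\frac{\int_\Omega(G/\tau+\tilde H)\,e^{-G/\tau-\tilde H}\prod_i\sin2u_i\,dv}{\int_\Omega e^{-G/\tau-\tilde H}\prod_i\sin2u_i\,dv}.$$

By Step 4, the set $\Omega\setminus\mathcal D$ contributes $O(\tau^{d+2})=O(\tau^2I_0)$ to each integral. By the Gamma tail, $\int_{\mathcal C\setminus\mathcal D}(1+q/\tau)e^{-q/\tau}J_0\,dv=O(\tau^2I_0)$. Since $\tau^2\le\delta$, Step 3 shows that the numerator is $I_0(\lambda+O(\delta))$ and the denominator is $I_0(1+O(\delta))$. $\square$

**Proof of Theorem 3.1.** By Theorem 3.2 we may assume (7). Then $\chi>0$ almost everywhere. Integrating the tail bound (7) gives

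$$\int\chi^{-1/2}d\nu\le C,\qquad\int\omega_\tau\,d\nu\le C\tau\ell\cdot\eta\log^5(1/\eta)\le C\tau^{3/2}\ell^8.\tag{14}$$

Let $A=1+C_0/(1-\gamma)$ and $\mathcal N=\{F:\|F-F^*\|_0\le A\tau\ell\}$. By (8), (9) and (10),

$$T_\tau\mathcal N\subset\mathcal N,\qquad\|T_\tau F-F^*\|_1\le C\tau\ell\quad(F\in\mathcal N).\tag{15}$$

Let $t_0$ be the first $t$ with $R\gamma^t\le\tau\ell$. Then $\tau\ell\le R\gamma^{t_0-1}$, and (11) gives $F_t\in\mathcal N$ for $t\ge t_0$.

(a) Let $F,F'\in\mathcal N$ be $C^1$ in $z$ with finite $\|\cdot\|_1$, and put $\Delta=F-F'$. Lemma A.2(ii), (9) and (14) give a constant $C_1$ such that

$$\|T_\tau F-T_\tau F'\|_0\le\gamma\|\Delta\|_0+C_1\eta\|\Delta\|_1,\qquad\|T_\tau F-T_\tau F'\|_1\le C_1\|\Delta\|_0+C_1\eta\|\Delta\|_1 .$$

Put $\kappa=2C_1\eta/\gamma$, $\|\cdot\|_*=\|\cdot\|_0+\kappa\|\cdot\|_1$ and $\gamma_\tau=\gamma+C_1\kappa$. Choose $\tau_0$ so that $\kappa\le1$ and $\gamma_\tau<1$. The two inequalities combine to

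$$\|T_\tau F-T_\tau F'\|_*\le\gamma_\tau\|\Delta\|_* .$$

The functions considered form a complete invariant set, so $T_\tau$ has a fixed point $F_\infty$ among them. Then $Q_\infty(x)=r(x)+\gamma W_\tau F_\infty(g(x),z)$ is a fixed point of $\mathcal B_\tau$, within $C\tau\ell$ of $Q^*$.

By (15), $\|F_{t_0+1}-F_\infty\|_*\le C\tau\ell\le CR\gamma^{t_0+1}$. Hence $\|F_t-F_\infty\|_0\le CR\gamma_\tau^t$ for $t>t_0$, and Lemma A.2(i) gives the claimed bound for $Q_{t+1}$. For $t\le t_0+1$, the bound follows from (11) and $\tau\ell\le CR\gamma^t$. Every bounded orbit thus tends to $Q_\infty$, which proves uniqueness.

(b) Let $H=\mathcal KU$. With $y=g(x)$, definition (3) gives

$$U(x)=\gamma(1-\beta)\bar PH(y,z)+\gamma\beta\big(\lambda(y)+H(y,z^*(y))\big).$$

So $\|H\|_4\le C$ by (9). Put $E_t=Q_t-Q^*-\tau U$ and $\Delta_t=\mathcal KE_t=F_t-F^*-\tau H$. Subtracting the equations for $Q^*$ and $\tau U$ from (2) gives

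$$E_{t+1}(x)=\gamma(1-\beta)\bar P\Delta_t(y,z)+\gamma\beta\Delta_t(y,z^*(y))+\gamma\beta\varrho_t(y),$$

where

$$\varrho_t(y)=\mathrm{SM}_\tau F_t(y,\cdot)-\min F^*(y,\cdot)-\tau\lambda(y)-\tau H(y,z^*(y))-\Delta_t(y,z^*(y)).$$

Let $t>t_0$. Then $\|\Delta_t\|_1\le C\tau\ell$ by (15), and $|\varrho_t|\le C\tau\ell$ by (10). If $\eta/\chi(y)\le\delta_0$, apply Lemma A.2(ii) to $f_0=(F^*+\tau H)(y,\cdot)$ and $f_1=F_t(y,\cdot)$, and then Lemma A.3 to $f_0$. This gives $|\varrho_t(y)|\le C\tau\ell\eta/\chi(y)$. In all cases, therefore, $|\varrho_t|\le C\omega_\tau$, and

$$|E_{t+1}(x)|\le\gamma\|\Delta_t\|_0+C\omega_\tau(g(x)).\tag{16}$$

Apply $\mathcal K$, and use (14) and the boundedness of $k$:

$$\|\mathcal K|E_{t+1}|\|_0\le\gamma\|\mathcal K|E_t|\|_0+C\tau^{3/2}\ell^8\qquad(t>t_0).$$

For $t\le t_0+1$, (11) gives $\|E_t\|_\infty\le CR\gamma^t$. Solving the recursion proves (6). Substituting (6) into (16) proves (5). $\square$

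### A.2. Proof of Theorem 3.2

We first treat families of functions that are close to linear tilts. We then find such families inside the Bellman equation. For $\varepsilon>0$, the set $\{\chi\ge\varepsilon\}$ is closed in $C^1(\mathcal Z)$, as one sees by passing to a limit of minimizers in (4). Thus $\chi$ is Borel measurable.

**Lemma A.4.** *Let $\Theta\subset\mathbb R^d$ be compact. Suppose that, for all $\theta,\theta'\in\Theta$ and $z\in\mathcal Z$, we have $\|f_\theta\|_4\le M$ and*
$$|\nabla f_\theta(z)-\nabla f_{\theta'}(z)-(\theta-\theta')|\le|\theta-\theta'|/4.\tag{17}$$
*Then $\mathrm{vol}\{\theta:\chi(f_\theta)<\varepsilon\}\le C\varepsilon\log^2(1/\varepsilon)$ for $\varepsilon\le\varepsilon_0$, where $C$ and $\varepsilon_0$ depend only on $d$ and $M$.*

*Proof.* To each minimizer $z$ of $f_\theta$, attach the point $w=z-\nabla f_\theta(z)\in[-M,1+M]^d$. First-order optimality says that $z$ is the projection of $w$ onto $\mathcal Z$. For two such triples $(\theta,z,w)$ and $(\theta',z',w')$, we get $|z-z'|\le|w-w'|$ and $|\nabla f_\theta(z)-\nabla f_{\theta'}(z')|\le2|w-w'|$. By (17),

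$$\tfrac34|\theta-\theta'|\le|\nabla f_\theta(z)-\nabla f_{\theta'}(z)|\le C|w-w'|.\tag{18}$$

*Step 1: small $b$.* The points $w$ with $b(w)\le\varepsilon$ are covered by $C\varepsilon^{1-d}$ cubes of side $\varepsilon$. By (18), the corresponding $\theta$ have volume at most $C\varepsilon$.

*Step 2: competitors at one scale.* Fix $0<\rho\le\sqrt d$. Call $(\theta,z,\tilde z)$ *bad* if $z$ minimizes $f_\theta$, $\rho\le|\tilde z-z|\le2\rho$, and

$$f_\theta(\tilde z)-f_\theta(z)\le4\varepsilon\rho^2/(b(w)+\rho).$$

Tile $\mathbb R^d$ by closed cubes of diameter $\rho/16$. For cubes $I,J$, let $\Theta_{IJ}$ be the compact set of $\theta$ that occur in a bad triple with $w\in I$ and $\tilde z\in J$. It has diameter at most $C\rho$ by (18). For each $I$, it is nonempty for at most $C$ cubes $J$.

Fix one bad triple for $(I,J)$. Let $h_0$ be its displacement $\tilde z-z$, and put $e=h_0/|h_0|$. Suppose that $(\theta,z,\tilde z)$ and $(\theta',z',\tilde z')$ are bad triples for $(I,J)$ with $\theta'=\theta+\sigma e$ and $\sigma>0$. The vector $h=\tilde z'-z$ satisfies $|h-h_0|\le\rho/8$, so $e\cdot h-|h|/4\ge\rho/2$. Integrating (17) from $z$ to $\tilde z'$ gives

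$$\frac{\sigma\rho}2\le[f_{\theta'}(\tilde z')-f_{\theta'}(z)]-[f_\theta(\tilde z')-f_\theta(z)]\le f_{\theta'}(\tilde z')-f_{\theta'}(z')\le\frac{4\varepsilon\rho^2}{b_I+\rho},$$

where $b_I=\min_Ib$. The middle inequality uses the minimality of both $z$ and $z'$.

Every line parallel to $e$ thus meets $\Theta_{IJ}$ in length at most $8\varepsilon\rho/(b_I+\rho)$. Hence $\mathrm{vol}\,\Theta_{IJ}\le C\varepsilon\rho^d/(b_I+\rho)$. Since $b$ is 1-Lipschitz, the sum over all $I,J$ is at most

$$C\varepsilon\int_{|w|\le C}\frac{dw}{b(w)+\rho}\le C\varepsilon\log(2+1/\rho).$$

Use this for $\rho=2^m\varepsilon^2\le\sqrt d$ with $m=0,1,\dots$, and add Step 1. Outside a set of $\theta$ of volume $C\varepsilon\log^2(1/\varepsilon)$, every minimizer $z$ of $f=f_\theta$ has $b>\varepsilon$ and

$$f(z+h)-f(z)\ge\varepsilon|h|^2/(b+|h|)\qquad(|h|\ge\varepsilon^2,\ z+h\in\mathcal Z).\tag{19}$$

*Step 3: smaller scales.* For such $\theta$, let $z+h\in\mathcal Z$ with $0<|h|<\varepsilon^2$. Put $\sigma=|h|/\varepsilon^2$ and $\tilde h=h/\sigma$. Since $b>\varepsilon^2$, we have $z+\tilde h\in\mathcal Z$. Also $\nabla f(z)\cdot\tilde h\ge0$ and $\sigma\ge\sigma^2$. Second-order Taylor expansions at $h$ and $\tilde h$, together with (19), give

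$$f(z+h)-f(z)\ge\sigma^2\big[f(z+\tilde h)-f(z)-C\varepsilon^6\big]\ge|h|^2\Big(\frac{\varepsilon}{2b}-C\varepsilon^2\Big)\ge\frac{\varepsilon|h|^2}{4b}$$

for small $\varepsilon$. So the minimizer is unique and $\chi(f_\theta)\ge\varepsilon/4$. Rescaling $\varepsilon$ finishes the proof. $\square$

**Lemma A.5.** *For every $\delta>0$ and all large $D$, there is a linear map $\Pi$ from bounded functions to $\mathcal P_D$, bounded in $\|\cdot\|_0$, such that $\|\mathcal J(\psi-\Pi\psi)\|_1\le\delta\|\psi\|_2$.*

*Proof.* Let $B_D$ be the tensor Bernstein operator in $z$. We use the standard estimates $\|B_D\psi\|_1\le\|\psi\|_1$ and $\|\psi-B_D\psi\|_1\le CD^{-1/2}\|\psi\|_2$. Let $\Pi_{\mathcal Y}$ be the $L^2(\nu)$-orthogonal projection onto polynomials in $y$ of degree at most $D$ in each variable, with a linear choice of representatives. Put $\Pi=\Pi_{\mathcal Y}B_D$.

Since $\mathcal J$ is bounded in $\|\cdot\|_1$, we have $\|\mathcal J(\psi-B_D\psi)\|_1\le CD^{-1/2}\|\psi\|_2$. The remaining term is

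$$\mathcal J(I-\Pi_{\mathcal Y})B_D\psi(y,z)=\big\langle(I-\Pi_{\mathcal Y})k(\cdot|y,z),\,B_D\psi(\cdot,z)\big\rangle_{L^2(\nu)} .$$

By Assumption 2.1 and dominated convergence, the functions $k(\cdot|y,z)$ and $\partial_{z_i}k(\cdot|y,z)$ form a compact subset of $L^2(\nu)$. Polynomials are dense, so $I-\Pi_{\mathcal Y}\to0$ uniformly on this subset as $D\to\infty$. The last display and its first $z$-derivatives are therefore uniformly $o(1)\|\psi\|_1$. $\square$

**Proof of Theorem 3.2.** There is $L\ge1$, depending only on $\bar p$, such that $\|W_0F-W_0F'\|_2\le L\|F-F'\|_0$. Apply Lemma A.5 with $\delta=1/(8dL)$. This fixes $D_0\ge1$ independently of $r$.

Let $F_\varphi$ be the function $F^*$ for the reward $r_\varphi$. Then $F_\varphi=\bar r+\mathcal J(\varphi+\gamma W_0F_\varphi)$, so $\|F_\varphi-F_{\varphi'}\|_0\le\|\varphi-\varphi'\|_0/(1-\gamma)$. Define the Lipschitz map

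$$\Phi:\mathcal P_D\to\mathcal P_D,\qquad\Phi(\varphi)=\varphi+\gamma\Pi W_0F_\varphi .$$

We have $F_\varphi=\bar r+\mathcal J\Phi(\varphi)+\gamma\mathcal J(I-\Pi)W_0F_\varphi$. For $\Delta=F_\varphi-F_{\varphi'}$, this gives

$$\|\Delta-\mathcal J(\Phi(\varphi)-\Phi(\varphi'))\|_1\le\|\Delta\|_0/(8d).\tag{20}$$

In particular $\|\Delta\|_0\le2\|\Phi(\varphi)-\Phi(\varphi')\|_0$. The definition of $\Phi$ then gives $\|\varphi-\varphi'\|_0\le C\|\Phi(\varphi)-\Phi(\varphi')\|_0$. So $\Phi$ is bi-Lipschitz onto its image.

Fix $y$ and a closed ball $\mathbb B\subset\mathcal P_D$. Split $\mathcal P_D$ into the subspace $\{\theta\cdot z:\theta\in\mathbb R^d\}$ and a complement. For $\zeta$ in the complement, put

$$\Theta=\{\theta:\zeta+\theta\cdot z\in\Phi(\mathbb B)\},\qquad f_\theta=F_{\Phi^{-1}(\zeta+\theta\cdot z)}(y,\cdot).$$

By (9), $\|f_\theta\|_4$ is bounded uniformly in $y$, $\zeta$ and $\theta$. We have $\mathcal J(\theta\cdot z)=\theta\cdot z$, and $\|\Delta\|_0\le2\sqrt d\,|\theta-\theta'|$ on this slice. So (20) implies (17).

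Apply Lemma A.4 on each slice, integrate over the bounded range of $\zeta$, and pull back by the Lipschitz map $\Phi^{-1}$. Integrating over $y$ then yields

$$\int_{\mathbb B}\nu\{y:\chi(F_\varphi(y,\cdot))<\varepsilon\}\,d\varphi\le C\varepsilon\log^2(1/\varepsilon)$$

for small $\varepsilon$. The series $\sum_{m\ge1}2^mm^{-4}\,\nu\{y:\chi(F_\varphi(y,\cdot))<2^{-m}\}$ is therefore integrable on $\mathbb B$, and hence finite for almost every $\varphi$. Its finiteness implies (7). Finally, exhaust $\mathcal P_D$ by countably many balls. $\square$

### A.3. Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** Take $d=1$ and $\mathcal S=\mathcal A=\mathcal Y=[-\frac12,\frac12]$. Let $s'=g(x)=a$, let $\pi$ and $\bar P$ be uniform, and let $r=z^2/2+sz$. Assume $\|\varphi\|_2\le0.1$, and put

$$f_y(z)=z^2/2+yz+\int\varphi(y',z)\,dy',\qquad e_\tau(y)=\mathrm{SM}_\tau f_y-\min f_y-\tau\lambda(y).$$

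Here $\mathcal JW_\tau F$ is constant for every $F$. So the fixed point of (8) is unique and equals $f_y$ plus a constant. Solving for the constant gives

$$\mathcal K(Q_\infty-Q^*-\tau U)\equiv\bar e_\tau:=\frac{\gamma\beta}{1-\gamma}\int e_\tau\,dy,\qquad (Q_\infty-Q^*-\tau U)(x)=\gamma\bar e_\tau+\gamma\beta e_\tau(a).\tag{21}$$

Write $f=f_y$ and $\mu=f'(0)$. As $y$ varies, $\mu$ is a translate of $y$ whose range contains $[-0.4,0.4]$. We have $0.9\le f''\le1.1$ and $f'(1)>0$. So $z^*=0$ and $\lambda=1$ if $\mu>0$, while $z^*$ is interior and $\lambda=\frac12$ if $\mu<0$.

Let $h=z-z^*$, and let $\mathbb E$ be the Gibbs expectation. For odd $n$, integration by parts gives $\mathbb E[h^nf']\le n\tau\mathbb Eh^{n-1}$, because both boundary terms are nonpositive. Also $hf'\ge\mu^+h+0.9h^2$. Taking $n=1$ and $n=3$ yields

$$\mu^+\mathbb Eh+0.9\,\mathbb Eh^2\le\mathbb E[hf']\le\tau,\qquad\mathbb Eh^4\le C\tau^2 .$$

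Taylor's formula gives $2(f-\min f)=hf'+\mu^+h-\frac16f'''(z^*)h^3+O(h^4)$. Hence, for $\mu\neq0$,

$$2e_\tau(y)\le-0.9\cdot\mathbf 1\{\mu>0\}\,\mathbb Eh^2+C|\mathbb Eh^3|+C\tau^2.\tag{22}$$

For fixed $\mu>0$, the variable $h/\sqrt\tau$ tends to $0$ in law as $\tau\to0$. For fixed $\mu<0$, it tends to a centered Gaussian. Its fourth moments are uniformly bounded, so dominated convergence gives $\int|\mathbb Eh^3|\,dy=o(\tau^{3/2})$.

For $0<\mu\le\sqrt\tau$, the unnormalized density of $u=h/\sqrt\tau$ on $[0,\tau^{-1/2}]$ lies between $e^{-u-0.55u^2}$ and $e^{-0.45u^2}$. So $\mathbb Eh^2\ge c\tau$ in this window. By (22), $e_\tau\le-c\tau$ there, and $\int e_\tau\,dy\le-c\tau^{3/2}$, for small $\tau$. Both claims now follow from (21). $\square$

**Proof of Theorem 4.2.** Take $\mathcal S=\mathcal A=\mathcal Y=\{0,1,2\}$, $s'=g(x)=a$ and $\bar P(\cdot|z)=\delta_0$. The reward is $\sum_iz_i$ in state $1$ and zero otherwise. In states $1$ and $2$, the policy plays $2$. In state $0$, it plays $0,1,2$ with probabilities $p(z)/2$, $p(z)/2$, $1-p(z)$. Here $p:\mathcal Z\to[0,1]$ is a smooth function with $p(0)=0$, chosen below. Assumption 2.1 holds.

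Consider the functions

$$F(2,z)=0,\qquad F(1,z)=\textstyle\sum_iz_i,\qquad F(0,z)=\tau\xi\,p(z)\qquad(\xi\ge0).$$

The operator $T_\tau$ preserves this family and acts on $\xi$ by

$$\Psi(\xi)=\alpha\big(d_\tau+\mathrm{SM}_1(\xi p)\big),\qquad\alpha=\gamma\beta/2,\qquad d_\tau=\tau^{-1}\mathrm{SM}_\tau\big(\textstyle\sum_iz_i\big).$$

We have $0\le d_\tau\le d$, and $d_\tau\to d$ as $\tau\to0$. Since $0\le\mathrm{SM}_1(\xi p)\le\xi$, the map $\Psi$ preserves $I=[0,\alpha d/(1-\alpha)]$.

Put $m=\alpha d/(1-\alpha/2)$. For the moment, replace $d_\tau$ by $d$, and $p$ by the indicator of $\{z_1>1/(1+e^m)\}$. Then $\mathrm{SM}_1(\xi p)=\xi/(1+e^{\xi-m})$. So $m$ is an interior fixed point of $\Psi$ with slope $\alpha(1/2-m/4)$, which is below $-1$ for large $d$.

On $I$, both $\Psi$ and $\Psi'$ depend continuously on $d_\tau$ and on $p\in L^1$, subject to $0\le p\le1$. Fix an admissible smooth $p$ close enough to the indicator. For all small $\tau$, the true map $\Psi$ then has an interior fixed point $\bar\xi$ with $\Psi'(\bar\xi)<-1$.

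Just to the right of $\bar\xi$, we have $\Psi(\xi)<\bar\xi$ and $\Psi(\Psi(\xi))>\xi$. Since $I$ is invariant, $\Psi\circ\Psi$ has a first fixed point $\xi'>\bar\xi$, and $\Psi(\Psi(\xi))>\xi$ on $(\bar\xi,\xi')$. If $\Psi(\xi')=\xi'$, then some $\xi\in(\bar\xi,\xi')$ would satisfy $\Psi(\xi)=\bar\xi$. That would give $\Psi(\Psi(\xi))=\bar\xi<\xi$, a contradiction.

So $\xi'$ has least period two, and $T_\tau$ has a two-cycle. The map $F\mapsto r+\gamma W_\tau F(g(x),z)$ sends it to a two-cycle of $\mathcal B_\tau$. The two points remain distinct, because applying $\mathcal K$ to this image returns $T_\tau F$. $\square$
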